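\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{thm-restate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inj}[1]{\lVert #1 \rVert_{\mathrm{inj}}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Time}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Deterministic Coresets for Gaussian Kernel Density Estimation:\\ the Exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian kernel density estimate of a point set $P\subset\R^d$ is the function
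\[
\Gb_P(x)=\frac{1}{\abs{P}}\sum_{p\in P}e^{-\norm{x-p}^2},
\]
and an $\eps$-coreset is a subset whose estimate is within $\eps$ of $\Gb_P$ everywhere.
We study constructions that are never wrong, when $d$ is part of the input.
In polynomial time, Monte Carlo algorithms reach size $\Ot(\sqrt d/\eps)$, but the best bound for a deterministic or Las Vegas algorithm was $O(1/\eps^2)$.
We give a deterministic polynomial-time construction of size $\Ot(d^{1/3}/\eps^{4/3})$.
The same subset works for every bandwidth, and hence for the Laplace and Mat\'ern kernels.
In time $\exp(\Ot(d^\delta))$, for any $0<\delta\le1$, the exponent of $1/\eps$ drops to $4/(3+\delta)$.
We also prove a matching conditional lower bound, which applies to summaries of any form.
A smaller exponent, for any $0\le\delta<1$, would give certificates for the norm of a random tensor that beat all known certificates by a polynomial factor.
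\end{abstract}

\section{Introduction}

A kernel density estimate (KDE) turns a finite sample into a smooth function.
For a set $P\subset\R^d$ of $n$ points and a bandwidth $h>0$, the Gaussian KDE is
\[
\Gb_{P,h}(x)=\frac1{\abs P}\sum_{p\in P}K_h(x,p),\qquad K_h(x,p)=e^{-\norm{x-p}^2/h^2},
\]
and we write $\Gb_P=\Gb_{P,1}$.
Computations with a KDE become cheaper if $P$ is replaced by an \emph{$\eps$-coreset}, which is a subset $Q\subset P$ with $\sup_{x\in\R^d}\abs{\Gb_P(x)-\Gb_Q(x)}\le\eps$.

Tai \cite{tai} constructed coresets of size $O(1/\eps)$ for constant $d$, and asked for a polynomial dependence on $d$.
His algorithm is Las Vegas: it tests each random choice on a grid of queries and tries again if the test fails.
The grid has size exponential in $d$.
The known algorithms that beat random sampling in time polynomial in $d$ are Monte Carlo, and no efficient test of their output is known.
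This leads to the following problem.
\begin{flushleft}
\emph{Given $P\subset\R^d$ and $\eps>0$, how small an $\eps$-coreset can be found by an algorithm that is never wrong and runs in time polynomial in $n$, $d$ and $1/\eps$? How does the answer change as the time grows to exponential in $d$?}
\end{flushleft}
Throughout, $d\ge2$ and $\eps\le1/2$, and $\Ot$ hides a factor $\log^{O(1)}(d/\eps)$.

\subsection{Known results}

Table \ref{tbl:known} lists the bounds that are closest to ours.

\begin{table}[h]
\centering
\begin{tabular}{|r|c|c|c|}
\hline
Paper & Coreset size & Algorithm & $d$\\
\hline
Lopez-Paz et al.\ \cite{lopez} & $O(1/\eps^2)$ & Monte Carlo & any\\
Phillips and Tai \cite{pt} & $O((\sqrt d/\eps)\sqrt{\log(1/\eps)})$ & Monte Carlo & any\\
Tai \cite{tai} & $O(1/\eps)$ & Las Vegas & constant\\
Lacoste-Julien et al.\ \cite{llb} & $O(1/\eps^2)$ & deterministic & any\\
Karnin and Liberty \cite{kl} & $O(1/\eps^2)$ & deterministic & any\\
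\hline
Phillips and Tai \cite{pt} & $\Omega(\sqrt d/\eps)$ & any & $\le1/\eps^2$\\
\hline
\textbf{This paper} & $\Ot(d^{1/3}/\eps^{4/3})$ & deterministic & any\\
\hline
\end{tabular}
\caption{Sizes of $\eps$-coresets computable in polynomial time.}\label{tbl:known}
\end{table}

A random sample of size $O(1/\eps^2)$ is an $\eps$-coreset with constant probability \cite{lopez}.
Phillips and Tai \cite{pt} reached size $\Ot(\sqrt d/\eps)$ with the Gram--Schmidt walk \cite{bdgl}, and showed that this is optimal up to the logarithm.
Bozzai and Rothvoss \cite{br} reduced the logarithmic factor for bounded data by chaining.
Kernel thinning \cite{dm} is another randomized construction based on discrepancy.

The deterministic constructions that are efficient in high dimension are greedy.
Kernel herding \cite{cws,blo,llb} and the greedy coloring of Karnin and Liberty \cite{kl} give size $O(1/\eps^2)$ in the worst case.
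They control the distance between $P$ and $Q$ in the reproducing kernel Hilbert space.
That analysis cannot give more, because for points that are far apart the squared distance is about $1/\abs Q-1/\abs P$.

Smaller coresets can be found deterministically in time exponential in $d$.
For example, one can use $\eps$-approximations for balls \cite{jkpv,cm}.
Deterministic discrepancy algorithms \cite{lrr}, including the recent one for the Koml\'os problem \cite{gfl}, take an explicit list of constraints, and a net of queries gives exponentially many.
To our knowledge, no deterministic or Las Vegas polynomial-time algorithm was known to reach size $d^{O(1)}/\eps^{2-c}$ for any $c>0$.

\subsection{Related works}

Discrepancy also gives coresets for softmax attention \cite{lak,cohen}.
Random features give fast KDE data structures, with a probabilistic guarantee for each query \cite{msw}.

Our problem turns out to be tied to tensor principal component analysis (PCA) \cite{mr}.
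Let $T$ be a tensor of order $k$ with $N=m^k$ entries.
Its \emph{injective norm} is
\[
\inj T=\max\{\inner{T}{y_1\otimes\dots\otimes y_k} : y_1,\dots,y_k\text{ are unit vectors in }\R^m\}.
\]
For fixed $k$ and random $\pm1$ entries, $\inj T=O(\sqrt m)$ with high probability.
The bounds that one knows how to \emph{certify} are far larger.
They are about $N^{1/4}$ in polynomial time, and $N^{(1-\delta)/4+O(1/k)}$ in time about $\exp(m^\delta)$ \cite{bgl,rrs,wem}.
There are matching lower bounds for the sum-of-squares hierarchy at the polynomial-time threshold \cite{hkprss}, and for low-degree tests along the whole curve \cite{kwb}.

\subsection{Our result}

We write $\Time_0(d,\eps)$ for a bound of the form $(d/\eps)^{O(1)}$.
For $0<\delta\le1$, we write $\Time_\delta(d,\eps)$ for a bound of the form $\exp(d^\delta\log^{O(1)}(d/\eps))$.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
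Fix $\delta\in[0,1]$.
Given a set $P\subset\R^d$ of $n$ points and $\eps>0$, a deterministic algorithm running in time $n^{O(1)}\Time_\delta(d,\eps)$ finds a subset $Q\subset P$ with
\[
\abs Q=\Ot\bigl(d^{\frac{1+\delta}{3+\delta}}\,\eps^{-\frac4{3+\delta}}\bigr)
\qquad\text{and}\qquad
\sup_{h>0}\,\sup_{x\in\R^d}\abs{\Gb_{P,h}(x)-\Gb_{Q,h}(x)}\le\eps.
\]
In particular, size $\Ot(d^{1/3}/\eps^{4/3})$ is reached in polynomial time.
\end{restatable}

The size equals $\Ot(\eps^{-2}(d\eps^2)^{(1+\delta)/(3+\delta)})$.
It is therefore polynomially smaller than $1/\eps^2$ whenever $d$ is, and by \cite{pt} no coreset can achieve this for larger $d$.
At $\delta=1$ the size is the optimal $\Ot(\sqrt d/\eps)$.
Averaging over $h$ shows that the same $Q$ is an $\eps$-coreset for every mixture of Gaussian kernels.
By Schoenberg's theorem \cite{schoenberg}, this covers every continuous radial kernel with $K(x,x)=1$ that is positive definite in all dimensions, such as the Laplace and Mat\'ern kernels.

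Our lower bound is not restricted to subsets.
A \emph{zero-error summary scheme} is an algorithm that receives $P\subset\{0,1\}^d$, $\eps$ and a string of coins, and either fails or outputs a bit string.
We make two requirements.
For each input, at least one string of coins leads to an output.
Every output, together with $d$ and $\eps$, determines a function that is within $\eps$ of $\Gb_P$ on all of $\R^d$; this function need not be efficiently computable.
A deterministic or Las Vegas coreset algorithm is such a scheme, with $d\abs Q$ bits.
Weights forming a probability vector add only $O(\log(\abs Q/\eps))$ bits per point.

We say that random tensors of order $k$ have \emph{$\beta$-certificates} in a given time if there is a deterministic verifier with that running time and the following behavior.
It receives $T\in\{\pm1\}^{[m]^k}$ and a witness.
It never accepts if $\inj T>N^\beta$, where $N=m^k$.
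For a $1-o(1)$ fraction of all $T$, as $m\to\infty$, it accepts some witness.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Fix $\delta\in[0,1)$ and $\gamma<4/(3+\delta)$.
Suppose that a zero-error summary scheme runs in time $n^{O(1)}\Time_\delta(d,\eps)$ and outputs at most $d^{O(1)}\eps^{-\gamma}$ bits.
Then there is $\beta<(1-\delta)/4$ such that, for every sufficiently large $k$, random tensors of order $k$ have $\beta$-certificates in time $\Time_\delta(m,1/m)$.
\end{restatable}

Consider the hypothesis that such certificates do not exist.
Under it, the exponent of $1/\eps$ in Theorem \ref{thm:upper} is optimal for every $\delta$, even if any polynomial in $d$ is allowed as a factor.
In polynomial time, the exponent is then $1$ for Monte Carlo algorithms and exactly $4/3$ for deterministic and Las Vegas algorithms.
In particular, the result of \cite{tai} cannot be made polynomial in $d$ while remaining Las Vegas.

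The hypothesis is unproved.
It is the nondeterministic form of the usual conjecture on certifying tensor norms, and it is stronger than that conjecture because a witness need not be easy to find.
For sparse random formulas, witnesses are known to go somewhat beyond the known algorithms \cite{fko}; we know of no such gain for the injective norm.
Some assumption about nondeterminism is necessary.
If $\mathsf{NP}=\mathsf{coNP}$, a scheme could guess an optimal coreset together with a proof of its correctness.

\section{Preliminaries}

We construct the coreset by repeated halving \cite{cm,pt}.
For a coloring $\sigma:P\to\{-1,+1\}$, let
\[
\mathcal D_{P,\sigma}(x,h)=\sum_{p\in P}\sigma(p)K_h(x,p).
\]
If the set $P_+$ of points colored $+1$ is exactly half of $P$, then $\Gb_{P_+,h}(x)-\Gb_{P,h}(x)=\mathcal D_{P,\sigma}(x,h)/\abs P$.
So we need a balanced coloring with small discrepancy.
A discrepancy of $n^{1/4}$ corresponds to a coreset of size $\eps^{-4/3}$.

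The norm of a vector or tensor is Euclidean, the norm of a matrix is the operator norm, and $\preceq$ is the positive semidefinite order.
We use the conventions $0^0=1$ and $b^{\otimes0}=1$.
We describe the algorithm in exact arithmetic, with spectral decompositions of symmetric matrices.
No step relies on a spectral gap, and each identity or inequality is needed only up to an additive error that is inverse polynomial in the running time.
Finite precision therefore suffices for rational input.

We use three classical theorems.

\begin{theorem}[Golden--Thompson inequality]\label{thm:gt}
Symmetric matrices $H,Z$ satisfy $\tr e^{H+Z}\le\tr(e^He^Z)$.
\end{theorem}

\begin{theorem}[Sauer--Shelah lemma]\label{thm:ss}
Let $\mathcal F$ be a family of more than $\sum_{i\le t}\binom Ni$ subsets of a set of size $N$.
Then there is a set $J$ with $\abs J>t$ such that every subset of $J$ equals $S\cap J$ for some $S\in\mathcal F$.
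\end{theorem}

The third is due to Lewis, Figiel and Tomczak-Jaegermann, and Pisier; see \cite[Chapters 2 and 3]{pisier}.

\begin{theorem}[$MM^*$ estimate]\label{thm:mm}
Let $\mathcal K\subset\R^N$, $N\ge2$, be a symmetric convex body with norm $\norm\cdot_{\mathcal K}$ and dual norm $\norm w_*=\max_{z\in\mathcal K}\inner wz$.
There is an invertible matrix $U$ such that
\[
\E\norm{Ug}_{\mathcal K}\cdot\E\norm{U^{-\top}g}_*\le c_0N\log N.
\]
Here $g$ is a standard Gaussian vector and $c_0$ is an absolute constant.
\end{theorem}

\section{Proof overview}

We first explain the polynomial-time algorithm, ignoring logarithmic factors.

\subparagraph{From Gaussians to tensors}
As in \cite{tai}, we split $P$ into clusters so that only a few matter to any query.
A grid would lose a factor exponential in $d$, so we use a metric decomposition whose cost depends only on $\log n$.
Inside a cluster we expand the kernel in tensor powers, as in \cite{kl}.
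What remains is to choose signs for unit vectors $b_1,\dots,b_n$ so that $\sum_i\pm\inner{b_i}x^k$ is small for every unit vector $x$ and every $k\le\log^{O(1)}n$.

\subparagraph{Where to cut a tensor}
We have two deterministic tools.
We can satisfy $n/4$ linear equations exactly.
We can also keep a signed sum of matrices as small as its variance suggests.
The tensor $b_i^{\otimes k}$ becomes a matrix once its factors are cut into two groups.
If the vectors on both sides of the cut have covariance at most $\sqrt n$, the second tool gives the bound $n^{1/4}$.
Each side has at most $\sqrt n$ heavy directions that violate this condition.
So the part that is heavy on both sides has dimension about $n$, and the first tool removes it.

The difficulty is the part that is heavy on one side and light on the other, which has both large dimension and large variance.
We deal with it by letting the cut depend on the data.
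We add one factor at a time and keep only the heavy directions.
A component that becomes light at step $j$ is cut at position $j$.
It was heavy one step earlier, so its left side has small covariance \emph{and} dimension at most $d\sqrt n$.
One of the two tools then applies to each part of its right side.
Balancing the parameters gives discrepancy $(nd)^{1/4}$.

\subparagraph{Using more time}
Suppose that each factor is inserted at a random one of $\ell$ positions, among $\ell-1$ copies of $x$.
The matrices grow to size $d^{\ell k}$, and their variance drops at the vectors that represent queries.
The variance need not drop in other directions.
We therefore use a coloring lemma whose error in each direction depends only on the variance in that direction.
The choice $\ell\approx d^\delta$ gives the whole tradeoff.

\subparagraph{Why being never wrong has a price}
If a zero-error scheme produces the same summary for two point sets, the two runs are a proof that the two KDEs are close.
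We choose the points so that this proof bounds the injective norm of a tensor.
Short summaries have many such collisions, but the scheme decides which ones, and a given random tensor need not be among them.
We therefore close the set of certified tensors under symmetries and convex combinations.
The resulting body has large Gaussian width.
Because of its symmetries, Theorem \ref{thm:mm} shows that a slight dilation of it contains almost every sign tensor.

\section{Proofs}

This section states the lemmas and the algorithm.
The proofs are in Appendix \ref{sec:appendix}.

\subsection{Useful lemmas}\label{sec:useful}

The first lemma is a partial coloring lemma in the style of Lovett and Meka \cite{lm}.
Its proof follows the deterministic walk of Levy, Ramadas and Rothvoss \cite{lrr}.
We subtract the variance inside the potential, as is done for matrix martingales \cite{tropp}.

\begin{restatable}{lemma}{lemwalk}\label{lem:walk}
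Let $\nu\ge4$, $\eta>0$ and $y^0\in[-1,1]^\nu$, and let $W\subset\R^\nu$ be a subspace of codimension at most $\nu/4$.
Let $A_1,\dots,A_\nu$ be symmetric $q\times q$ matrices of norm at most $1$, and let $\Omega=\sum_iA_i^2$.
In deterministic time polynomial in $\nu$, $q$ and $\eta$, one can find $y\in[-1,1]^\nu$ with at least $\nu/4$ coordinates in $\{-1,+1\}$ such that $y-y^0\in W$ and
\[
\sum_i(y_i-y_i^0)A_i\preceq16\eta\,\Omega+\frac{\log q}{\eta}I.
\]
\end{restatable}

The second lemma is the standard ball-growing decomposition \cite{ap,ls}.

\begin{restatable}{lemma}{lemcarve}\label{lem:carve}
Let $\rho>0$ and $\lambda=\lceil\log_2(2n)\rceil$.
Any set of at most $n$ points can be partitioned, in deterministic polynomial time, into clusters arranged in at most $\lambda$ layers.
Each cluster lies within distance $\lambda\rho$ of a center, and two clusters of the same layer are more than $\rho$ apart.
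\end{restatable}

\subsection{Balancing tensor powers}\label{sec:tensor}

For a unit vector $x\in\R^d$ and $J\subset[k]$, let $\Pi_{x,J}$ be the operator on $(\R^d)^{\otimes k}$ that acts as the identity on the factors in $J$ and as $xx^\top$ on the others.
It is an orthogonal projection of rank $d^{\abs J}$.
For $0\le j\le k$, we call $\{1,\dots,j\}$ and $\{j+1,\dots,k\}$ the two \emph{sides} of $j$.

The next lemma chooses the cuts.
Its successive truncations resemble those of the tensor-train decomposition \cite{oseledets}.

\begin{restatable}{lemma}{lemcut}\label{lem:cut}
Let $(b_i)_{i\in C}$ be unit vectors in $\R^d$, let $k\ge0$, and let $\theta,\theta_0>0$.
There are a subspace $W\subset\R^C$ of codimension at most $(k+2)(d\abs C^2/\theta^2+\abs C/\theta_0)$ and tensors $z_{i,j}\in(\R^d)^{\otimes k}$ of norm at most $1$, for $i\in C$ and $0\le j\le k$, with the following properties.
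\begin{enumerate}
\item[(a)] For every $\zeta\in W$, we have $\sum_i\zeta_ib_i^{\otimes k}=\sum_{j=0}^k\sum_i\zeta_iz_{i,j}$.
\item[(b)] For every unit vector $x$, every $j$ and every set $J$ contained in one side of $j$,
\[
\sum_i\norm{\Pi_{x,J}z_{i,j}}^2\le\min\{\theta,\ \theta_0d^{\abs J}\}.
\]
\end{enumerate}
\end{restatable}

We now turn each $z_{i,j}$ into a matrix.
The construction is a version of the Kikuchi and bosonic matrices used for tensor PCA \cite{wem,hastings}.

\begin{restatable}{lemma}{lemlift}\label{lem:lift}
Let $0\le j\le k$ and $\ell\ge1$ be integers.
There is an explicit linear map $\mathcal A_j$ from $(\R^d)^{\otimes k}$ to symmetric matrices with at most $2d^{\ell k}$ rows such that $\norm{\mathcal A_j(z)}\le\norm z$.
For every unit vector $x\in\R^d$ there are unit vectors $\xi_+,\xi_-$ such that, for all $z$,
\[
\xi_\pm^\top\mathcal A_j(z)\xi_\pm=\pm\inner z{x^{\otimes k}}
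\qquad\text{and}\qquad
\norm{\mathcal A_j(z)\xi_\pm}^2=\E_J\norm{\Pi_{x,J}z}^2.
\]
The random set $J$ is obtained by choosing a side of $j$ uniformly and keeping each of its elements independently with probability $1/\ell$.
For $\ell=1$, we have $\mathcal A_j(z)=\bigl(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\bigr)$, where $Z$ is $z$ written as a $d^j\times d^{k-j}$ matrix.
\end{restatable}

A \emph{test} consists of a nonempty set $C\subset[n]$, a degree $k\ge0$ and unit vectors $(b_i)_{i\in C}$ in $\R^d$.
Different tests may use different vectors.
Combining Lemmas \ref{lem:walk}, \ref{lem:cut} and \ref{lem:lift}, we can balance many tests at once.

\begin{restatable}{lemma}{lemtests}\label{lem:tests}
Fix $\delta\in[0,1]$, and let $n\ge2$ and $1\le L,M\le\log^{O(1)}(nd)$.
Suppose that we are given tests of degree at most $M$, and that each $i\in[n]$ belongs to at most $L$ of them.
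In deterministic time $\Time_\delta(d,1/n)$ one can find $\tau\in\{-1,+1\}^n$ such that, for every test and every unit vector $x$,
\[
\Bigl|\sum_{i\in C}\tau_i\inner{b_i}x^k\Bigr|\le\Delta,
\qquad\text{where}\quad\Delta=n^{\frac{1-\delta}4}d^{\frac{1+\delta}4}\log^{O(1)}(nd).
\]
\end{restatable}

\subsection{Full algorithm}\label{sec:full}

Suppose that $P$ has $2n$ points, where $n\ge2$, and set
\[
\lambda=\lceil\log_2(2n)\rceil,\qquad r=\lceil\sqrt\lambda\,\rceil,\qquad M=50\lambda^2r^2.
\]
We first list the points so that, for every $\rho$, each connected component of the graph joining points at distance at most $\rho$ is an interval of the list.
To do so, run Kruskal's algorithm and concatenate the lists of two components whenever they merge.
We then split the list into consecutive pairs $(p_1,p_1'),\dots,(p_n,p_n')$.
The two points of a pair will get opposite colors.
This makes the coloring balanced, and it lets us treat all bandwidths together.

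A \emph{scale} is a number $s=2^a$ with $a\in\mathbb Z$.
The pairs that are \emph{active} at scale $s$ are those in
\[
I_s=\{i : s/n\le\norm{p_i-p_i'}\le4nrs\}.
\]
Each pair is active at $O(\lambda)$ scales.
The \emph{dyadic intervals} of a list of length at most $n$ are the sets of positions $\{a2^t+1,\dots,(a+1)2^t\}$ that fit in the list.
Each position lies in $O(\lambda)$ of them, and each interval is a disjoint union of $O(\lambda)$ of them.

\begin{algorithm}[h]
\caption{Deterministic coloring}\label{alg:main}
{\bf input}: a set $P\subset\R^d$ of $2n$ points and $\delta\in[0,1]$
\begin{algorithmic}[1]
\STATE form the pairs $(p_i,p_i')$ as above
\FOR{each scale $s$ with $I_s\ne\emptyset$ and each of the families $(p_i)_{i\in I_s}$ and $(p_i')_{i\in I_s}$}
\STATE split the family into clusters by Lemma \ref{lem:carve} with $\rho=2rs$
\FOR{each cluster, with center $c$}
\STATE let $b_i$ be the unit vector pointing from $c$ to the point of index $i$ (arbitrary if they coincide)
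\STATE sort the indices of the cluster by distance from $c$
\STATE create the test $(C,k,(b_i)_{i\in C})$ for each dyadic interval $C$ and each $0\le k\le M$
\ENDFOR
\ENDFOR
\STATE compute $\tau$ by applying Lemma \ref{lem:tests} to all the tests
\STATE \textbf{return} the coloring $\sigma(p_i)=\tau_i$, $\sigma(p_i')=-\tau_i$
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{lemfull}\label{lem:full}
Algorithm \ref{alg:main} runs in time $\Time_\delta(d,1/n)$.
It colors exactly half of the points $+1$, and
\[
\sup_{h>0}\,\sup_{x\in\R^d}\abs{\mathcal D_{P,\sigma}(x,h)}\le n^{\frac{1-\delta}4}d^{\frac{1+\delta}4}\log^{O(1)}(nd).
\]
\end{restatable}

Repeated halving now gives the upper bound.

\thmupper*

\subsection{Lower bound}\label{sec:lower}

Let $N=m^k$ and $d=km$.
For $\mathbf i=(i_1,\dots,i_k)\in[m]^k$, let $p_{\mathbf i}\in\{0,1\}^d$ be the concatenation of the standard basis vectors $e_{i_1},\dots,e_{i_k}$ of $\R^m$.
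On these points, Gaussian sums control the injective norm.

\begin{restatable}{lemma}{lemembed}\label{lem:embed}
Every $T\in\R^{[m]^k}$ satisfies $\inj T\le7^k\sup_{x\in\R^d}\bigl|\sum_{\mathbf i}T_{\mathbf i}\,e^{-\norm{x-p_{\mathbf i}}^2}\bigr|$.
\end{restatable}

Let $\Gamma$ be the group of matrices $B_1\otimes\dots\otimes B_k$, where each $B_j$ is an $m\times m$ signed permutation matrix.
Its elements are orthogonal and preserve the injective norm.
For $S\subset[m]^k$, let $\one_S$ be the indicator tensor of $S$.

\begin{restatable}{lemma}{lemhull}\label{lem:hull}
Let $N\ge2$, and let $\mathcal F$ be any family of at least $2^{N/2}$ subsets of $[m]^k$.
Then
\[
\mathcal K=\operatorname{conv}\{B(\one_S-\one_{S'}) : B\in\Gamma,\ S,S'\in\mathcal F\}
\]
is a symmetric convex body, and a uniformly random $T\in\{\pm1\}^{[m]^k}$ satisfies $\E\norm T_{\mathcal K}=O(\log N)$.
\end{restatable}

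We apply Lemma \ref{lem:hull} to a family of point sets that share one summary.
Taking differences of colliding sets goes back to Beck's partial coloring method \cite{beck}.
The use of compressed instances as witnesses is in the spirit of Fortnow and Santhanam \cite{fs}.
Estimates like Theorem \ref{thm:mm} were applied to vector balancing, for a different purpose, in \cite{dntt}.

\thmlower*

\section{Conclusion and discussion}

We gave a deterministic polynomial-time construction of KDE coresets of size $\Ot(d^{1/3}/\eps^{4/3})$, and a tradeoff that reaches the optimal size in time exponential in $d$.
Improving the exponent of $1/\eps$ at any point of this tradeoff would give new certificates for random tensors.

For $\delta=0$, such certificates would also have a combinatorial consequence.
A sign tensor describes a $k$-partite $k$-uniform hypergraph with parts of size $m$.
A complete subhypergraph with $t$ vertices in each part forces $\inj T\ge t^{k/2}$.
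So $\beta$-certificates with $\beta<1/4$ would prove that a random hypergraph has no such clique with $t>m^{2\beta}$, which is polynomially below the planted clique threshold $\sqrt m$.

Several questions remain.
We did not optimize the logarithmic factors or the polynomial in the running time, and both are large.
Our hard instances have $d$ equal to a small power of $1/\eps$, so they do not settle the case $d=\log^{O(1)}(1/\eps)$.
Finally, it would be interesting to know whether a greedy rule as simple as herding can reach the exponent $4/3$.

\appendix

\section{Omitted proofs}\label{sec:appendix}

\subsection{Proofs in Section \ref{sec:useful}}

\lemwalk*

\begin{proof}
Write $A(u)=\sum_iu_iA_i$.
We move a point $y$ from $y^0$, and call a coordinate \emph{frozen} if it is $\pm1$.
Let
\[
H=\eta A(y-y^0)-\frac{16\eta^2}{\nu}\bigl(\norm y^2-\norm{y^0}^2\bigr)\Omega.
\]
Initially $\tr e^H=q$.
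While fewer than $\nu/4$ coordinates are frozen, we take the following step.

Let $V$ be the space of vectors in $W$ that vanish on the frozen coordinates and are orthogonal to $y$.
Then $\dim V\ge\nu/2-1\ge\nu/4$.
The quadratic form $u\mapsto\tr(e^HA(u)^2)$ on $\R^\nu$ is positive semidefinite and has trace $\tr(e^H\Omega)$.
So any orthonormal basis of $V$ contains a vector $u$ with
\begin{equation}\label{eq:direction}
\tr(e^HA(u)^2)\le\frac4\nu\tr(e^H\Omega).
\end{equation}
Choose its sign so that $\tr(e^HA(u))\le0$.
Replace $y$ by $y+su$, where $s$ is the largest number in $[0,1/(8\eta\sqrt\nu)]$ that keeps the point in the cube.

Since $u\perp y$, the step increases $\norm y^2$ by $s^2$.
Hence $H$ changes by $Z=F-E$, where $F=\eta sA(u)$ and $E=16\eta^2s^2\Omega/\nu$.
We have $\norm{A(u)}\le\sqrt\nu$ and $\norm\Omega\le\nu$, so $\norm F\le1/8$ and $0\preceq E\preceq I/4$.
Thus $\norm Z\le1$ and $Z^2\preceq2F^2+2E^2\preceq2F^2+E/2$.
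It follows that
\[
e^Z\preceq I+Z+Z^2\preceq I+F+2F^2-E/2.
\]
Inequality \eqref{eq:direction} says that $\tr(e^H(2F^2-E/2))\le0$.
By Theorem \ref{thm:gt}, $\tr e^{H+Z}\le\tr e^H$.

At the end we therefore have $H\preceq(\log q)I$.
Since $\norm y^2-\norm{y^0}^2\le\nu$, this gives the claimed inequality.
Each step either freezes a coordinate or increases $\norm y^2$ by $1/(64\eta^2\nu)$, so there are at most $\nu+64\eta^2\nu^2$ steps.
\end{proof}

\lemcarve*

\begin{proof}
To build a layer, let $Y$ be the set of points that are not yet in a cluster.
Choose $c\in Y$, and let $Y_j$ be the set of points of $Y$ within distance $j\rho$ of $c$.
Take the least $j\ge0$ with $\abs{Y_{j+1}}\le2\abs{Y_j}$.
Then $2^j\le n$, so $j\le\lambda$.
Make $Y_j$ a cluster with center $c$, remove $Y_{j+1}$ from $Y$, and repeat until $Y$ is empty.
The later clusters of this layer are more than $\rho$ away from $Y_j$.
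Each layer takes at least half of the remaining points, so $\lambda$ layers suffice.
\end{proof}

\subsection{Proofs in Section \ref{sec:tensor}}

\lemcut*

\begin{proof}
Let $(w_i)_{i\in C}$ be vectors of norm at most $1$, and let $\Sigma=\sum_iw_iw_i^\top$.
To \emph{split the family at level $t$} means to write $w_i=w_i^++w_i^-$, where $w_i^+$ is the projection of $w_i$ onto the eigenspaces of $\Sigma$ with eigenvalue greater than $t$.
Both parts have norm at most $1$ and lie in the span of the family.
Since $\tr\Sigma\le\abs C$,
\begin{equation}\label{eq:split}
\dim\operatorname{span}\{w_i^+\}\le\lfloor\abs C/t\rfloor,\qquad
\sum_iw_i^-(w_i^-)^\top\preceq tI,\qquad
\sum_iw_i^-(w_i^-)^\top\preceq\Sigma.
\end{equation}

For each $0\le j\le k$ we split three families indexed by $i\in C$.
\begin{itemize}
\item Let $g_{i,0}=1$, and let $g_{i,j}=g_{i,j-1}^+\otimes b_i$ for $j\ge1$. Split $(g_{i,j})_i$ at level $\theta$.
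\item Let $f_{i,j}=b_i^{\otimes(k-j)}$. Split $(f_{i,j})_i$ at level $\theta$.
\item Let $v_{i,j}=g_{i,j}^-\otimes f_{i,j}^-$. Split $(v_{i,j})_i$ at level $\theta_0$, and set $z_{i,j}=v_{i,j}^-$.
\end{itemize}
For $j<k$ we have $g_{i,j}\otimes f_{i,j}=g_{i,j}^-\otimes f_{i,j}+g_{i,j+1}\otimes f_{i,j+1}$.
Summing over $j$ gives
\begin{equation}\label{eq:telescope}
b_i^{\otimes k}=g_{i,k}^++\sum_{j=0}^kg_{i,j}^-\otimes f_{i,j}
=g_{i,k}^++\sum_{j=0}^k\bigl(g_{i,j}^-\otimes f_{i,j}^++v_{i,j}^++z_{i,j}\bigr).
\end{equation}
Let $W$ be the space of all $\zeta$ such that, for every $j$,
\[
\sum_i\zeta_ig_{i,k}^+=0,\qquad\sum_i\zeta_i\,g_{i,j}^-\otimes f_{i,j}^+=0,\qquad\sum_i\zeta_iv_{i,j}^+=0.
\]
Then (a) follows from \eqref{eq:telescope}.

We now count the equations.
Let $D=\lfloor\abs C/\theta\rfloor$.
The first condition has rank at most $D\le dD^2$.
For $j\ge1$, the vectors $g_{i,j}^-$ lie in $\operatorname{span}\{g_{i,j-1}^+\}\otimes\R^d$, which has dimension at most $dD$.
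For $j=0$ they are scalars.
In both cases the second condition has rank at most $dD^2$.
The third has rank at most $\abs C/\theta_0$.
Adding these over $j$ gives the bound on the codimension.

For (b), the second inequality of \eqref{eq:split} gives $\sum_i\norm{\Pi_{x,J}z_{i,j}}^2\le\theta_0\tr\Pi_{x,J}=\theta_0d^{\abs J}$.
The third inequality gives
\[
\sum_i\norm{\Pi_{x,J}z_{i,j}}^2\le\sum_i\norm{\Pi_{x,J}(g_{i,j}^-\otimes f_{i,j}^-)}^2.
\]
If $J\subset\{1,\dots,j\}$, the right side is at most $\sum_i\inner{f_{i,j}^-}{x^{\otimes(k-j)}}^2\le\theta$.
If $J\subset\{j+1,\dots,k\}$, it is at most $\sum_i\inner{g_{i,j}^-}{x^{\otimes j}}^2\le\theta$.
\end{proof}

\lemlift*

\begin{proof}
For $w\in\R^d$, let $c(w):(\R^d)^{\otimes(\ell-1)}\to(\R^d)^{\otimes\ell}$ be the average, over the $\ell$ possible positions, of the map that inserts the factor $w$ at that position.
Put $X=xx^\top$ and $R=\frac1\ell I+(1-\frac1\ell)X$.
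Then
\begin{equation}\label{eq:insert}
c(w)^\top x^{\otimes\ell}=\inner wx\,x^{\otimes(\ell-1)},
\qquad
\inner{c(w)x^{\otimes(\ell-1)}}{c(w')x^{\otimes(\ell-1)}}=w^\top Rw'.
\end{equation}
For the second identity, note that equal positions contribute $\inner w{w'}$ and different positions contribute $\inner wx\inner{w'}x$.

Define a linear map $\Lambda$ by
\[
\Lambda(w_1\otimes\dots\otimes w_k)=c(w_1)\otimes\dots\otimes c(w_j)\otimes c(w_{j+1})^\top\otimes\dots\otimes c(w_k)^\top,
\]
and let $\mathcal A_j(z)=\bigl(\begin{smallmatrix}0&\Lambda(z)\\\Lambda(z)^\top&0\end{smallmatrix}\bigr)$.
For $\ell=1$, $\Lambda(z)$ is the matrix $Z$ in the statement.
In general, $\Lambda(z)$ is an average of matrices obtained from $Z\otimes I$ by permuting rows and columns.
Hence $\norm{\mathcal A_j(z)}=\norm{\Lambda(z)}\le\norm Z\le\norm z$.

Let $\phi$ and $\psi$ be the tensor powers of $x$ that lie in the domain and in the target space of $\Lambda(z)$.
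Applying \eqref{eq:insert} to each factor, and extending bilinearly from product tensors, we get
\begin{gather*}
\psi^\top\Lambda(z)\phi=\inner z{x^{\otimes k}},\\
\norm{\Lambda(z)\phi}^2=z^\top(R^{\otimes j}\otimes X^{\otimes(k-j)})z,\qquad
\norm{\Lambda(z)^\top\psi}^2=z^\top(X^{\otimes j}\otimes R^{\otimes(k-j)})z.
\end{gather*}
Expanding each $R$ shows that the average of the two operators in the last line is $\E_J\Pi_{x,J}$.
So the vectors $\xi_\pm=(\pm\psi,\phi)/\sqrt2$ have the required properties.
\end{proof}

\lemtests*

\begin{proof}
Set $\theta_0=8(M+2)L$ and $\ell=1+\lceil M(d^\delta-1)\rceil$.
Start from $y=0\in[-1,1]^n$.
We run the following phase as long as the number $\nu$ of coordinates with $\abs{y_i}<1$ is at least $4$.

Restrict every test to these $\nu$ coordinates, and apply Lemma \ref{lem:cut} to it with $\theta=\sqrt{\theta_0d\nu}$.
Let $W\subset\R^\nu$ be the space cut out by the equations of all the tests.
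The restricted sets satisfy $\abs C\le\nu$ and $\sum\abs C\le L\nu$.
So the codimension of $W$ is at most
\[
(M+2)L\nu\Bigl(\frac{d\nu}{\theta^2}+\frac1{\theta_0}\Bigr)=\frac\nu4.
\]
Let $A_i$ be block diagonal, with one block for each test and each $0\le j\le k$.
The block is $\mathcal A_j(z_{i,j})$ if $i\in C$, and is zero otherwise.
Then $\norm{A_i}\le1$, and the number of rows is at most $q=2Ln(M+1)d^{\ell M}$.
Note that $\log q\le d^\delta\log^{O(1)}(nd)$.

Fix a block and a unit vector $x$.
Take $\xi_\pm$ from Lemma \ref{lem:lift}, extended by zero to the other blocks.
We use Lemma \ref{lem:cut}(b) and the inequality $\min\{a,b\}\le a^{1-\delta}b^\delta$ to get
\[
\xi_\pm^\top\Omega\,\xi_\pm=\E_J\sum_i\norm{\Pi_{x,J}z_{i,j}}^2
\le\theta^{1-\delta}\theta_0^\delta\;\E_J\,d^{\delta\abs J}
\le\theta^{1-\delta}\theta_0^\delta\Bigl(1+\frac{d^\delta-1}\ell\Bigr)^M\le v,
\]
where $v=e\,\theta_0(dn)^{(1-\delta)/2}$.
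Apply Lemma \ref{lem:walk} with $\eta=\sqrt{(\log q)/(16v)}$, and let $\zeta\in W$ be the resulting change of $y$.
Evaluating the matrix inequality at $\xi_+$ and $\xi_-$ gives
\[
\Bigl|\sum_i\zeta_i\inner{z_{i,j}}{x^{\otimes k}}\Bigr|\le16\eta v+\frac{\log q}\eta=8\sqrt{v\log q}.
\]
By Lemma \ref{lem:cut}(a), the phase changes $\sum_{i\in C}y_i\inner{b_i}x^k$ by at most $8(M+1)\sqrt{v\log q}$.
This holds for every test and every unit vector $x$.

Each phase reduces $\nu$ by at least a quarter, so there are $O(\log n)$ phases.
We round the at most three remaining coordinates to the nearest sign, at a cost of at most $3$.
Since $\sqrt{v\log q}\le(dn)^{(1-\delta)/4}d^{\delta/2}\log^{O(1)}(nd)$, the total error is as claimed.

For $\delta>0$ we write down all tensors and matrices explicitly, and the time is $q^{O(1)}$.
For $\delta=0$ we have $\ell=1$, and we never write down a tensor of order $k$.
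Each family in the proof of Lemma \ref{lem:cut} spans a space of dimension at most $n$, and we store it in an orthonormal basis of that space.
Tensoring with the vectors $b_i$ gives vectors with at most $nd$ coordinates, after which we change basis again.
Splitting, and the equations defining $W$, do not depend on the basis.
Finally, $z_{i,j}$ lies in $\operatorname{span}\{g_{i,j}^-\}\otimes\operatorname{span}\{f_{i,j}^-\}$.
So the matrices $\mathcal A_j(z_{i,j})$ of one block are supported on a common subspace of dimension at most $2n$, on which we know them.
We run Lemma \ref{lem:walk} on these subspaces, and its inequality extends to the whole space.
The time is polynomial in $n$ and $d$.
\end{proof}

\subsection{Proofs in Section \ref{sec:full}}

\lemfull*

\begin{proof}
The coloring is balanced by construction.
Each index belongs to $O(\lambda^2M)$ tests, so Lemma \ref{lem:tests} applies and gives the running time.
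Fix $x$ and $h$, and let $s$ be the scale with $s/2<h\le s$.
Call a point \emph{near} if it is within distance $rs$ of $x$.
Every other point has $K_h(x,p)\le e^{-r^2}\le1/(2n)$.

We first bound the contribution of the pairs that are not active at scale $s$.
The function $K_h(x,\cdot)$ is $(1/h)$-Lipschitz, so the pairs with $\norm{p_i-p_i'}<s/n$ contribute at most $2$ in total.
Now consider the pairs with $\norm{p_i-p_i'}>4nrs$.
All near points lie in one component of the graph joining points at distance at most $2rs$.
This component has diameter less than $4nrs$, so it contains at most one point of each such pair.
It is also an interval of our list, so it separates at most two pairs.
Hence these long pairs contain at most two near points, and they contribute at most $3$ in total.

It remains to bound $\sum_{i\in I_s}\tau_iK_h(x,p_i)$; the sum over the points $p_i'$ is handled in the same way.
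In each layer, at most one cluster contains a near point.
The clusters without a near point contribute at most $1$ in total.
So it is enough to bound the sum over one cluster $Y$ and multiply by $\lambda$.

Let $c$ be the center of $Y$.
Write $p_i-c=h\alpha_ib_i$ and $x-c=h\alpha u$, where $u$ is a unit vector and $\alpha,\alpha_i\ge0$.
Then $\alpha_i\le4\lambda r$, and
\[
K_h(x,p_i)=\sum_{k\ge0}a_k(\alpha)\,a_k(\alpha_i)\,\inner{b_i}u^k,
\qquad a_k(t)=e^{-t^2}\frac{(\sqrt2\,t)^k}{\sqrt{k!}}.
\]
The numbers $a_k(t)^2$ are the Poisson probabilities with mean $2t^2$.
So they sum to $1$, and $\sum_k2^ka_k(t)^2=e^{2t^2}$.
Therefore
\[
\sum_{k>M}a_k(\alpha_i)^2\le2^{-M}e^{32\lambda^2r^2}\le2^{-3\lambda^2r^2}\le n^{-2}.
\]
By the Cauchy--Schwarz inequality, the terms with $k>M$ contribute at most $1/n$ for each $i$.

Now fix $k\le M$.
The function $a_k$ is unimodal on $[0,\infty)$ and takes values in $[0,1]$.
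So for each $t$, the set $Y_t=\{i\in Y:a_k(\alpha_i)>t\}$ is an interval in the order by distance from $c$.
It is a disjoint union of $O(\lambda)$ dyadic intervals, and we created a test of degree $k$ for each of them.
Thus
\[
\Bigl|\sum_{i\in Y}\tau_ia_k(\alpha_i)\inner{b_i}u^k\Bigr|
=\Bigl|\int_0^1\sum_{i\in Y_t}\tau_i\inner{b_i}u^k\,dt\Bigr|=O(\lambda\Delta).
\]
Since $\sum_{k\le M}a_k(\alpha)\le\sqrt{M+1}$, the cluster contributes $O(\lambda\sqrt M\Delta)$.
Altogether, $\abs{\mathcal D_{P,\sigma}(x,h)}=O(\lambda^2\sqrt M\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Start with $Q=P$, and let $n_0\ge4$ be a target size.
While $\abs Q>n_0$, discard one point if $\abs Q$ is odd, run Algorithm \ref{alg:main}, and keep the points colored $+1$.
Discarding one of $\nu$ points changes each KDE by at most $1/\nu$.
So, by Lemma \ref{lem:full}, a round that starts with $\nu$ points changes $\Gb_{Q,h}(x)$ by at most
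\[
f(\nu)=c\,d^{\frac{1+\delta}4}\nu^{-\frac{3+\delta}4}\log^c(\nu d)
\]
for a constant $c$.
For each integer $a\ge0$, at most one round starts with $\nu\in[2^an_0,2^{a+1}n_0)$.
Hence the total error is $O(f(n_0))$.
This is at most $\eps$ for some $n_0=\Ot(d^{(1+\delta)/(3+\delta)}\eps^{-4/(3+\delta)})$.

For $\delta=0$ the time is polynomial.
For $\delta>0$, we first run the case $\delta=0$ with error $\eps/2$, which leaves $(d/\eps)^{O(1)}$ points.
We then run the procedure above with error $\eps/2$, in time $\Time_\delta(d,\eps)$.
\end{proof}

\subsection{Proofs in Section \ref{sec:lower}}

\lemembed*

\begin{proof}
Let $y_1,\dots,y_k\in\R^m$ be unit vectors.
For $s\in\{\pm1\}^k$, let $x^s\in\R^{km}$ have the coordinates $x^s_{j,i}=\frac12\log(1+s_jy_{j,i}/2)$.
Then $\abs{x^s_{j,i}}\le\abs{y_{j,i}}/2$, so $\norm{x^s}^2\le k/4$.
Since $\norm{p_{\mathbf i}}^2=k$,
\[
e^{\norm{x^s}^2+k}\,e^{-\norm{x^s-p_{\mathbf i}}^2}=\prod_{j=1}^k(1+s_jy_{j,i_j}/2).
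\]
Multiply by $s_1\cdots s_k$ and sum over $s$.
The right side becomes $\prod_jy_{j,i_j}$.
Hence
\[
\inner T{y_1\otimes\dots\otimes y_k}=\sum_{s}s_1\cdots s_k\,e^{\norm{x^s}^2+k}\sum_{\mathbf i}T_{\mathbf i}\,e^{-\norm{x^s-p_{\mathbf i}}^2}.
\]
The lemma follows because $2e^{5/4}<7$.
\end{proof}

\lemhull*

\begin{proof}
Every $N\times N$ matrix $U$ satisfies
\begin{equation}\label{eq:average}
\frac1{\abs\Gamma}\sum_{B\in\Gamma}BUB^\top=\frac{\tr U}N\,I.
\end{equation}
Indeed, the random signs cancel every off-diagonal entry, and the permutations act transitively on $[m]^k$.
The set $\mathcal K$ is symmetric and $\Gamma$-invariant.
The orthogonal projection onto its span is nonzero and commutes with $\Gamma$, so it is the identity by \eqref{eq:average}.
Thus $\mathcal K$ is a convex body, and both $\norm\cdot_{\mathcal K}$ and $\norm\cdot_*$ are $\Gamma$-invariant.

Let $U$ be the matrix from Theorem \ref{thm:mm}.
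By the polar decomposition and the rotation invariance of $g$, we may assume that $U$ is symmetric and positive definite.
For $B\in\Gamma$ we have $\E\norm{BUB^\top g}_{\mathcal K}=\E\norm{Ug}_{\mathcal K}$.
So \eqref{eq:average} and the triangle inequality give $\frac{\tr U}N\E\norm g_{\mathcal K}\le\E\norm{Ug}_{\mathcal K}$.
In the same way, $\frac{\tr U^{-1}}N\E\norm g_*\le\E\norm{U^{-1}g}_*$.
Since $\tr U\cdot\tr U^{-1}\ge N^2$, we obtain
\begin{equation}\label{eq:mm}
\E\norm g_{\mathcal K}\cdot\E\norm g_*\le c_0N\log N.
\end{equation}

Next we bound $\E\norm g_*$ from below.
The binary entropy of $1/10$ is less than $1/2$, so $\sum_{i\le N/10}\binom Ni<2^{N/2}$.
Theorem \ref{thm:ss} gives a set $J\subset[m]^k$ with $\abs J>N/10$ on which $\mathcal F$ realizes every subset.
Choose $S,S'\in\mathcal F$, depending only on the coordinates of $g$ in $J$, such that $S\cap J$ is the set where these coordinates are positive and $S'\cap J$ is the rest of $J$.
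The coordinates of $g$ outside $J$ have mean zero and are independent of $S$ and $S'$.
Hence
\[
\E\norm g_*\ge\E\inner g{\one_S-\one_{S'}}=\sqrt{2/\pi}\,\abs J\ge N/13.
\]
By \eqref{eq:mm}, $\E\norm g_{\mathcal K}\le13c_0\log N$.
Finally, let $T$ be the tensor of signs of $g$.
Then $\E[g\mid T]=\sqrt{2/\pi}\,T$, so Jensen's inequality gives $\E\norm T_{\mathcal K}\le\sqrt{\pi/2}\,\E\norm g_{\mathcal K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $\gamma\ge1$.
Let the summaries have at most $d^c\eps^{-\gamma}$ bits.
Since $1-1/\gamma<(1-\delta)/4$, we can choose rational numbers $\alpha,\beta$ with
\[
1-\frac1\gamma<1-\alpha<\beta<\frac{1-\delta}4.
\]
Then $\alpha\gamma<1$.
Fix any $k$ with $c/k+\alpha\gamma<1$, and set $\eps=1/\lceil N^\alpha\rceil$.
For large $m$, every summary in dimension $d=km$ has at most $N/4$ bits.

For a nonempty set $S\subset[m]^k$, let $P_S=\{p_{\mathbf i}:\mathbf i\in S\}$.
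A \emph{collision} consists of two sets $S,S'$ of the same size, together with coins for which the scheme outputs the same string on $P_S$ and on $P_{S'}$.
Every output of the scheme is correct, so in a collision $\Gb_{P_S}$ and $\Gb_{P_{S'}}$ differ by at most $2\eps$ everywhere.
By Lemma \ref{lem:embed},
\begin{equation}\label{eq:collision}
\inj{\one_S-\one_{S'}}\le7^k\cdot2\eps\abs S\le2\cdot7^kN^{1-\alpha}.
\end{equation}

A witness for $T$ lists at most $N$ collisions $(S_a,S_a')$, matrices $B_a\in\Gamma$ and rational numbers $\mu_a\ge0$ such that
\[
T=\sum_a\mu_aB_a(\one_{S_a}-\one_{S_a'})\qquad\text{and}\qquad\sum_a\mu_a\le\lceil\log_2N\rceil^2.
\]
The verifier checks these two relations, and it checks each collision by running the scheme with the given coins.
Since $k$ is fixed, this takes time $\Time_\delta(m,1/m)$.
If the verifier accepts, then \eqref{eq:collision} and the triangle inequality give $\inj T\le2\cdot7^kN^{1-\alpha}\lceil\log_2N\rceil^2$.
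This is at most $N^\beta$ for all but finitely many $m$, and for those $m$ we let the verifier reject.

It remains to show that almost every $T$ has a witness.
For each nonempty $S$, fix coins for which the scheme produces an output on $P_S$.
There are at most $N2^{N/4+1}$ possibilities for this output together with $\abs S$.
So for large $m$ there is a family $\mathcal F$ of at least $2^{N/2}$ sets, any two of which form a collision.
By Lemma \ref{lem:hull} and Markov's inequality, $\norm T_{\mathcal K}\le\lceil\log_2N\rceil^2$ with probability $1-O(1/\log N)$.

The number $\norm T_{\mathcal K}$ is the least value of $\sum_a\mu_a$ over all representations of $T$ as a nonnegative combination of the tensors $B(\one_S-\one_{S'})$ with $B\in\Gamma$ and $S,S'\in\mathcal F$.
This is a linear program with $N$ equations and coefficients in $\{0,\pm1\}$.
A basic optimal solution has at most $N$ nonzero entries, and by Cramer's rule they are rational numbers with $N^{O(1)}$ bits.
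This solution, together with the fixed coins, is a witness.
\end{proof}

\end{document}
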